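# Exact tail exponents of the cross-validation estimator for empirical risk minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often cross-validation misestimates the generalization error of an empirical risk minimizer. Let the loss take values in $[0,1]$, let the class have VC-dimension $V$, and let each test sample contain $m=np$ of the $n$ observations. For every $t>0$, every $m\ge m_0(t)$ and every symmetric cross-validation procedure, the error exceeds $t/\sqrt m$ with probability at most
$$C(t)\,(Vp)^{\lceil 2\pi t^2\rceil/2}.$$
If $2\pi t^2$ is not an integer, this power of $p$ is attained by every symmetric procedure and every empirical risk minimizer over a class of classifiers that shatters $\lceil 2\pi t^2\rceil$ points. The worst-case tail is therefore a staircase, with transitions at $t=\sqrt{r/2\pi}$ for $r=1,2,\dots$ The main tool is an inequality of Littlewood–Offord type for the probability that the near-minimizers of the empirical risk span $r$ dimensions.

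## 1 Introduction and motivation

A predictor is trained on $n$ independent copies of a pair $(X,Y)$, and its mistakes are measured by a loss with values in $[0,1]$. Its generalization error $\widetilde R_n$ depends on the unknown distribution and has to be estimated. The cross-validation estimator $\widehat R_{CV}$ removes a test sample of size $m=np$, trains on the rest, and averages the test errors over several splits. Our question is: *with what probability is this estimate wrong by a given amount?*

For empirical risk minimizers over a class of VC-dimension $V$, and for procedures that test all observations equally often, the main theorem of Cornec (2010) gives
$$\Pr(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon)\le 5(2n(1-p)+1)^{\frac{4V}{1-p}}e^{-\frac{n\varepsilon^2}{64}}+\min\left(e^{-\frac{2m\varepsilon^2}{25}},\ \frac{16}{\varepsilon}\sqrt{\frac{V(\ln(2n(1-p)+1)+4)}{n(1-p)}}\right).\tag{1}$$
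(We write the logarithm as it arises in that paper's proof.) A single test sample has precision of order $1/\sqrt m$. At $\varepsilon=t/\sqrt m$, the first term of the minimum is a constant and the second is of order $\sqrt{Vp\ln n}$.

Our **main result** holds under the same hypotheses. For every $t>0$ and every $m\ge m_0(t)$,
$$\Pr\left(|\widehat R_{CV}-\widetilde R_n|\ge \frac t{\sqrt m}\right)\le C(t)\,(Vp)^{\lceil 2\pi t^2\rceil/2}.\tag{2}$$
It differs from earlier bounds in three ways.

- The exponent $1/2$ of the polynomial term becomes $\pi m\varepsilon^2$, rounded up to a multiple of $1/2$. There is no logarithm and no additive term, and the constants depend on $t$ alone.
- The power of $p$ is exact between the transitions. Neither the constant $\pi$ nor the rounding can be improved. For example, the error of $k$-fold cross-validation exceeds $\sqrt{k/n}$ with probability $O((V/k)^{7/2})$, and $7/2$ is optimal for every class of classifiers with $V\ge7$.
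- Test samples of bounded size give arbitrarily high powers of $V/n$, and the size required does not depend on $V$.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the results. Four deterministic lemmas are proved in the appendices.

## 2 Short review of the literature

Kearns and Ron (1999) proved a sanity-check bound for leave-one-out cross-validation of empirical risk minimizers, with polynomial dependence on the confidence level. Cornec (2010) treated all symmetric procedures, and also gave an exponential bound for the $k$-fold procedure by taking a supremum over the class on each fold. We use his framework and his observation that $\widehat R_{CV}$ dominates the training error.

Aghbalou, Bertail, Portier and Sabourin (2022, Theorems 3.1 and 4.1) extended both kinds of bound to rare events. In the ordinary setting, with $p\le1/2$ and confidence $1-\alpha$, their error bounds have orders $\sqrt{V/m}+\sqrt{\ln(1/\alpha)/n}$ and $\alpha^{-1}\sqrt{V/n}$. The first applies to a deviation $t/\sqrt m$ only when $t$ exceeds a multiple of $\sqrt V$. Below that level the second gives a probability of order $\sqrt{Vp}/t$. This is the range in which (2) is sharp.

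Nachum, Urbanke and Weinberger (2025, 2026) proved lower bounds of order $\sqrt k/n$ on the mean squared error of $k$-fold cross-validation. They use the majority rule, whose two predictors nearly tie with probability of order $k^{-1/2}$. Our first lower bound places $r$ copies of their example side by side. The main work is to show that no class and no rule for breaking ties gives a smaller exponent.

The proof borrows several ideas. We use the inequality of Vitale (1996) for the Wills functional, which is related to earlier results of Tsirelson and McMullen. We read this functional as the integral of an envelope of Gaussian densities, as in Mourtada (2023). Dividing space according to the face on which a minimum is attained imitates the proof of Steiner's formula. Our lower bound on gradient images is the argument of Alexandrov's maximum principle. Convexity along the edges of a cube, combined with a ghost sample, gives one-dimensional anti-concentration in Chernozhukov, Chetverikov, Kato and Koike (2026, Appendix C). Here we need faces of every dimension.

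## 3 Notations and definitions

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. with law $P$, and put $[n]=\{1,\dots,n\}$. We identify a predictor $\phi$ with its loss function $f(x,y)=L(y,\phi(x))$, and write $\mathcal F$ for the class of these functions. The risk of $f$ is its mean $Pf$, and $R_{opt}=\inf_{\mathcal F}Pf$. For a finite index set $A$, put
$$S_Af=\sum_{i\in A}f(Z_i),\qquad \Delta_A=\sup_{f\in\mathcal F}\left|\frac{S_Af}{|A|}-Pf\right|.$$
Let $f_A$ be the predictor trained on $(Z_i)_{i\in A}$. The generalization error is $\widetilde R_n=Pf_{[n]}$ and the training error is $\widehat R_n=S_{[n]}f_{[n]}/n$.

**Definition 3.1 (Cross-validation estimator).** Let $T\subset[n]$ be a random set of size $m=np$, with $0<p<1$, independent of the data. Then
$$\widehat R_{CV}=\frac1m\,\mathbb E_T\,S_Tf_{T^c},$$
where $\mathbb E_T$ averages over $T$ only. The procedure is *symmetric* if $\Pr(i\in T)=p$ for every $i$.

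The $k$-fold, repeated $k$-fold and leave-$m$-out procedures are symmetric.

Write $\sigma(f)$ for the standard deviation of $f(Z_1)$. It is the norm of the Hilbert space $L_0^2$ of square-integrable functions modulo constants. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm.

**Definition 3.2 (Near-minimizers and thickness).** For $\eta\ge0$, put
$$\mathcal M_\eta(A)=\Big\{f\in\mathcal F:\ S_Af\le\inf_{g\in\mathcal F}S_Ag+\eta\Big\}.$$
A subset of $\mathcal F$ is *$(d,\delta)$-thick* if it contains $g_0,\dots,g_d$ such that
$$\sigma\Big(\sum_{a=1}^dc_a(g_a-g_0)\Big)\ge\delta|c|\qquad\text{for all }c\in\mathbb R^d.$$

Finally, $t_r=\sqrt{r/(2\pi)}$.

## 4 Results

### 4.1 Hypotheses $\mathcal H$

We assume the following.

1. The functions of $\mathcal F$ take values in $[0,1]$. The sets $\{f>s\}$, for $f\in\mathcal F$ and $0\le s<1$, have VC-dimension at most $V$, where $V\ge1$.
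2. The predictor $f_A$ minimizes $S_A$ over $\mathcal F$ and does not depend on the order of the observations. Ties may otherwise be broken in any way.
3. The cross-validation procedure is symmetric.

As usual, suprema and selections are taken to be measurable, which can always be arranged for countable $\mathcal F$. The classical facts (A1)–(A4) are recalled in Section 5.1.

### 4.2 Near-ties between several predictors

**Proposition 4.1 (Fixed thickness).** *Suppose that $\mathcal H$ holds. Let $l\ge1$, $\eta\ge1$ and $\theta=\eta\sqrt{V/l}$. For every $d\ge1$ and $\delta>0$,*
$$\Pr\big(\mathcal M_\eta([l])\text{ is }(d,\delta)\text{-thick}\big)\le C(d,\delta)\,\theta^d.$$

The second bound has a weaker exponent but allows the thickness to vanish.

**Proposition 4.2 (Vanishing thickness).** *In the same setting,*
$$\Pr\big(\mathcal M_\eta([l])\text{ is }(d,\theta^{1/8})\text{-thick}\big)\le C(d)\,\theta^{d/8}.$$

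The proofs rest on two lemmas, proved in the appendices. Let $(v(f),\beta(f))_{f\in\mathcal F}$ be a bounded family in $\mathbb R^N\times\mathbb R$. Let $K$ be the closed convex hull of the vectors $v(f)$, let $\gamma$ be a standard Gaussian vector, and put
$$\Psi(y)=\sup_f\big(\langle v(f),y\rangle-\beta(f)\big),\qquad w=\mathbb E_\gamma\sup_{v\in K}\langle\gamma,v\rangle.$$
A set $I\subset[N]$ and a vertex $x\in\{-1,1\}^N$ determine the face $\{y\in[-1,1]^N:y_j=x_j\text{ for }j\notin I\}$. Let $\Gamma(I,x)$ be the open set of $u\in\mathbb R^I$ for which all minimizers of $\Psi(y)-\langle u,y_I\rangle$ over this face lie in its relative interior.

**Lemma 4.3 (Faces).** *For $1\le d\le N$,*
$$\sum_{|I|=d}2^{-N}\sum_x\operatorname{vol}\Gamma(I,x)\le e\,(\sqrt{2\pi}\,w)^d.$$

**Lemma 4.4 (Vertices).** *Let $\eta>0$, $\rho\ge\max(w,2N\eta)$ and $M\ge2$. Call a vertex $x$ rich if there are $M$ vectors $v\in K$, at pairwise $\ell_1$ distance at least $4\rho\ln M$, each satisfying*
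$$\langle v,y-x\rangle\le\Psi(y)-\Psi(x)+\eta\qquad\text{for all }y.\tag{3}$$
*Then the proportion of rich vertices is at most $4e/M$.*

We apply the lemmas to the following *random cube*. In a sample with index set $A$, choose disjoint blocks $A_1,\dots,A_N$ of size $B$. Draw independent ghost observations $Z_i'$ with law $P$, and put
$$v_j(f)=\frac12\sum_{i\in A_j}\big(f(Z_i')-f(Z_i)\big),\qquad\beta(f)=S_Af+\sum_jv_j(f).$$
Then $\beta(f)-\langle v(f),x\rangle$ is the total loss of $f$ after the blocks with $x_j=-1$ have been replaced by their ghosts. The original sample corresponds to the vertex $\mathbf 1=(1,\dots,1)$. The law of the data is invariant under permuting blocks and under exchanging observations with their ghosts. Jensen's inequality, symmetrization and (A1), with weight $\gamma_j$ on block $j$, give
$$\mathbb Ew^d\le C(d)\,(NBV)^{d/2}.\tag{4}$$

**Proof of Proposition 4.1.** Denote the probability by $\pi(l,\eta)$. Constants depend only on $d$ and $\delta$. We choose a large constant $H$ and then a large constant $\eta_0$. By monotonicity in $\eta$, it suffices to prove $\pi(l,\eta)\le C_*\theta^d$ for $\eta\ge\eta_0$.

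This is trivial for $\theta\ge1$. By induction over dyadic ranges of $\theta$, we may assume that $\theta<1$ and that the bound holds for all pairs whose parameter is at least $2\theta$. Note that $\eta^2\le l$.

Put $B=\lceil\eta^2\rceil$, $l'=l+dB$ and $W=[l']\setminus[l]$. Let $E$ be the event that $\mathcal M_\eta([l])$ is thick. On $E$, choose witnesses $g_0,\dots,g_d$ as functions of $Z_1,\dots,Z_l$.

*Step 1: the witnesses remain near-minimizers.* Write $f=f_{[l']}$, $\mu=S_{[l']}f/l'$ and $G=\max_aS_{[l']}(g_a-f)$. By (A1) and Markov's inequality, $\Delta_{[l]}$ and $\Delta_{[l']}$ are at most $1/\eta$ outside an event of probability $C\theta^d$. On the rest of $E$ we have $Pg_a\le\mu+4/\eta$ for every $a$. Since $|W|\le2d\eta^2$, it follows that
$$G\le(8d+1)\eta+\max_a\big(S_Wg_a-|W|Pg_a\big)+\big(|W|\mu-S_Wf\big).$$

Suppose that $u\ge3(8d+1)$ and $u\eta<G\le2u\eta$. Then one of the last two terms exceeds $u\eta/3$, and $\mathcal M_{2u\eta}([l'])$ is thick. We apply (A2) under two different conditionings.

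- Given $Z_1,\dots,Z_l$, which determine $E$, the first term exceeds $u\eta/3$ with probability at most $(d+1)e^{-u^2/(9d)}$.
- Given the unordered sample of size $l'$, which determines $f$ and $\mathcal M_{2u\eta}([l'])$, the second term does so with probability at most $e^{-u^2/(9d)}$.

Summing over $u=H,2H,4H,\dots$ gives
$$\Pr(E,\,G>H\eta)\le C\theta^d+\sum_ue^{-u^2/(9d)}\big[(d+1)\pi(l,\eta)+\pi(l',2u\eta)\big].$$
As $l\le l'\le(1+2d)l$, the parameter of $(l',2u\eta)$ lies between $2\theta$ and $2u\theta$. So $\pi(l',2u\eta)\le C_*(2u\theta)^d$. For a large $H$ depending only on $d$, we obtain
$$\Pr(E,\,G>H\eta)\le C\theta^d+\tfrac18\pi(l,\eta)+\tfrac18C_*\theta^d.\tag{5}$$

*Step 2: a near-tie at the centre of a face.* Form the random cube on $[l']$, with $\lfloor l/B\rfloor$ blocks in $[l]$ and $d$ blocks partitioning $W$. Then $N\ge l/B$. Let $I$ index the blocks of $W$, and let $y_0$ be the centre of the face $(I,\mathbf 1)$. On $E$, put
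$$G_0=\max_a\big[\Psi(y_0)-\langle v(g_a),y_0\rangle+\beta(g_a)\big].$$
By convexity $G_0\le(G+G')/2$, where $G'$ is defined like $G$ with the ghosts on $W$.

Let $h=(g_a-g_0)_{1\le a\le d}$ and $\xi_i=(h(Z_i')-h(Z_i))/2$ for $i\in W$. Given $Z_1,\dots,Z_l$, these are centred i.i.d. vectors in $[-1,1]^d$ with covariance at least $(\delta^2/2)\mathrm{Id}$. For large $\eta_0$, Chebyshev's inequality shows that, with conditional probability at least $3/4$,
$$\sum_{i\in A_j}\xi_i\xi_i^\top\succeq\frac{\delta^2B}4\,\mathrm{Id}\qquad\text{for all }j\in I.\tag{6}$$
Let $E'$ be the event that $E$, (6) and $G_0\le H\eta$ all hold. By (5), applied to $G$ and to $G'$,
$$\Pr(E')\ge\tfrac12\pi(l,\eta)-\tfrac14C_*\theta^d-C\theta^d.\tag{7}$$

*Step 3: the volume of $\Gamma$.* The event $E'$ is unchanged when any $Z_i$, $i\in W$, is exchanged with $Z_i'$. Condition on everything except these exchanges. The rows of the matrix
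$$B^{-1/2}\big(v_j(g_a)-v_j(g_0)\big)_{j\in I,\,1\le a\le d}$$
are then independent normalized Rademacher sums. On $E'$ their covariances lie between $(\delta^2/4)\mathrm{Id}$ and $d\,\mathrm{Id}$.

By (A4), for large $\eta_0$, this matrix falls in a fixed small neighbourhood of a fixed large multiple of the identity with probability at least $c>0$. We choose the multiple and the neighbourhood so that the simplex with vertices $v_I(g_0),\dots,v_I(g_d)$ then contains a ball of radius $(H+1)\eta$.

Let $u$ be at distance less than $\eta$ from the centre of this ball. Every $y$ on the relative boundary of the face has $|y_I|\ge1$, so
$$\Psi(y)-\langle u,y_I\rangle\ge\Psi(y_0)-H\eta+\max_a\langle v_I(g_a)-u,y_I\rangle>\Psi(y_0).$$
Hence $u\in\Gamma(I,\mathbf 1)$, and $\mathbb E\operatorname{vol}\Gamma(I,\mathbf 1)\ge c\eta^d\Pr(E')$.

All $d$-dimensional faces give the same expected volume. Lemma 4.3 and (4) therefore yield
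$$\mathbb E\operatorname{vol}\Gamma(I,\mathbf 1)\le C\binom Nd^{-1}(NBV)^{d/2}\le C(BV/N)^{d/2}\le C\eta^d\theta^d.$$
With (7), this gives $\pi(l,\eta)\le(C_1+C_*/2)\theta^d$, where $C_1$ does not depend on $C_*$. The induction closes with $C_*=\max(1,2C_1)$. $\square$

**Proof of Proposition 4.2.** We may assume that $\theta$ is smaller than a constant depending on $d$. Form the random cube on $[l]$ with
$$N=\lceil V/\theta\rceil,\qquad B=\lfloor l/N\rfloor,$$
and put $\delta=\theta^{1/8}$ and $\rho=\sqrt{lV}/\delta$. Then
$$B\ge\frac1{4\theta},\qquad N\sqrt B\ge\sqrt{\frac{lV}{2\theta}},\qquad2N\eta\le4\sqrt{lV}\le\rho.$$

Suppose that $g_0,\dots,g_d$ witness the thickness. Consider the convex combinations
$$g_0+\sum_ac_a(g_a-g_0),\qquad c\in(\delta\mathbb Z)^d\cap[0,1/d]^d.$$
Their number $M$ lies between $(d\delta)^{-d}$ and $(2/\delta)^d$. Their images under the linear map $v$ lie in $K$ and satisfy (3) at $x=\mathbf 1$. The difference $h$ of two of them has $|h|\le1$ and $\sigma(h)\ge\delta^2$.

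Condition on the original sample. The sum of $h$ over a ghost block has standard deviation $s\ge\delta^2\sqrt B\ge\delta^{-2}/2$. By the Berry–Esseen inequality, it lies within $s/10$ of any given number with probability at most $0.08+C/s\le1/4$. By (A2), except with probability $e^{-N/8}$, at least half of the blocks have $|v_j(h)|\ge s/20$. In that case
$$|v(h)|_1\ge\frac{\delta^2N\sqrt B}{40}\ge\frac{\rho}{60\,\delta}\ge4\rho\ln M.$$

Since $M^2e^{-N/8}\le1/2$, the vertex $\mathbf 1$ is rich with conditional probability at least $1/2$. All vertices have the same unconditional probability of being rich. By Lemma 4.4 and (4), that probability is at most $4e/M+\Pr(w>\rho)\le C\delta^d$. $\square$

### 4.3 Symmetric cross-validation

**Theorem 4.5 (Absolute error for cross-validation).** *Let $t>0$ and $r=\lceil2\pi t^2\rceil$. There are constants $C$ and $m_0$, depending only on $t$, such that under $\mathcal H$, whenever $m\ge m_0$,*
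$$\Pr\left(|\widehat R_{CV}-\widetilde R_n|\ge\frac t{\sqrt m}\right)\le C\,(Vp)^{r/2}.$$

We need two more lemmas, also proved in the appendices. The second is the origin of the constant $2\pi$.

**Lemma 4.6 (Spanning).** *For every $d$ there is $b_d\ge1$ with the following property. If a nonempty set $\mathcal G\subset\mathcal F$ is not $(d,\delta)$-thick, there are $s<d$ and $g_0,\dots,g_s\in\mathcal G$ such that every $f\in\mathcal G$ can be written*
$$f=g_0+\sum_{a=1}^sc_a(g_a-g_0)+u,\qquad|c|\le b_d,\quad\sup|u|\le b_d,\quad\sigma(u)\le b_d\delta.$$

**Lemma 4.7 (Gaussian width).** *Let $\mathbb G$ be an isonormal Gaussian process on $L_0^2$. Suppose that finitely many $[0,1]$-valued functions $f_j$ lie within distance $\alpha$ of an affine subspace of dimension at most $k$. Suppose that functions $\tilde f_j$ lie in an affine subspace of dimension at most $D$ and satisfy $\sigma(f_j-\tilde f_j)\le\alpha'$. Then*
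$$\mathbb E\max_j\mathbb G(\tilde f_j)\le t_k+2(\alpha+\alpha')\sqrt{D+k}.$$

**Proof of Theorem 4.5.** We have $t>t_{r-1}$. Put
$$\kappa=\min\{1,(t-t_{r-1})/9\},\qquad\tau=Vp,\qquad J=\lceil\tau^{-1/8}\rceil.$$
All constants may depend on $t$. By enlarging $C$, we may assume that $\tau$ is smaller than any prescribed constant.

Call an event *negligible* if its probability is at most $C\tau^{r/2}$. Call a random variable $U$ *small* if, for some absolute $a>0$, we have $\|U\|_q\le C_q\tau^a$ for every $q\ge1$. By Markov's inequality, any $J$ small variables with common constants are simultaneously below a prescribed positive constant, outside a negligible event.

*Step 1: reduction to $J$ almost disjoint test samples.* Since $f_{T^c}$ and $f_{[n]}$ minimize their respective sums,
$$0\le S_{[n]}(f_{T^c}-f_{[n]})\le S_T(f_{T^c}-f_{[n]}).\tag{8}$$
Averaging over $T$ gives Cornec's inequality $\widehat R_{CV}\ge\widehat R_n$. Put $e_T=(S_Tf_{T^c}-mPf_{T^c})/\sqrt m$. As $Pf_{T^c}\le R_{opt}+2\Delta_{T^c}$, we have
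$$-\sqrt m\,\Delta_{[n]}\le\sqrt m\,(\widehat R_{CV}-\widetilde R_n)\le\mathbb E_Te_T+2\sqrt m\,\mathbb E_T\Delta_{T^c}.$$
Both terms involving $\Delta$ are small by (A1). It suffices to show that $\{\mathbb E_Te_T>t_{r-1}+7\kappa\}$ is negligible.

Draw independent copies $T_1,\dots,T_J$ of $T$, and put $\bar e=J^{-1}\sum_je_{T_j}$. By (A2), $J^{-1}\mathbb E_Te_T^2$ is small. So, for data outside a negligible event, Chebyshev's inequality gives $\bar e\ge\mathbb E_Te_T-\kappa$ with conditional probability at least $3/4$. By symmetry of the procedure, $\mathbb E|T_i\cap T_j|=mp$ for $i\ne j$. Hence, with probability at least $3/4$,
$$\sum_{i\ne j}|T_i\cap T_j|\le4J^2mp\le16\tau^{3/4}m.\tag{9}$$
It therefore suffices to prove that $\{\bar e>t_{r-1}+6\kappa\}$ is negligible, uniformly over fixed sets $T_1,\dots,T_J$ satisfying (9).

Fix such sets, and write
$$f_j=f_{T_j^c},\qquad O=[n]\setminus\bigcup_jT_j,\qquad T_j'=T_j\setminus\bigcup_{i\ne j}T_i,\qquad\nu_j(f)=\frac{S_{T_j'}(f-Pf)}{\sqrt m}.$$
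Then $|O|\ge n/2$. Each $e_{T_j}-\nu_j(f_j)$ is small, by (9) and by (A2) given the observations outside $T_j$.

*Step 2: the trained predictors lie near a space of bounded dimension.* Let $A=T_j^c\setminus O$, and let $\mu_j$ be the training error of $f_j$. Since $f_j$ minimizes $S_O+S_A$,
$$S_O(f_j-f_O)\le S_A(f_O-f_j)=S_A(f_O-Pf_O)+|A|(Pf_O-\mu_j)+S_A(\mu_j-f_j).$$
Each of the three terms has $L^q$ norm at most $C_q\sqrt{Jm}$. For the first, use (A2) given the observations in $O$. For the third, use (A2) given the unordered training sample. For the second, use (A1), the bound $|Pf_O-\mu_j|\le2\Delta_O+\Delta_{T_j^c}$, and $|A|\le Jm\le n/V$. Thus, outside a negligible event, every $f_j$ belongs to $\mathcal G=\mathcal M_{J\sqrt m}(O)$.

Apply Proposition 4.2 to $\mathcal G$ with $d=D:=11r$. The parameter $\theta=J\sqrt{mV/|O|}$ lies between $\tau^{3/8}$ and $3\tau^{3/8}$. Since $3D/64\ge r/2$, the event that $\mathcal G$ is $(D,\theta^{1/8})$-thick is negligible. Lemma 4.6, with $b=b_D$, then gives
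$$f_j=g_0+\langle c_j,h\rangle+u_j,\qquad|c_j|\le b,\quad\sup|u_j|\le b,\quad\sigma(u_j)\le C\tau^{3/64},\tag{10}$$
where $h=(g_a-g_0)_{1\le a\le s}$ and $s<D$.

To define these objects everywhere, take $s=0$ and $g_0=f_O$ when $\mathcal G$ is thick, and take $c_j=0$ and $u_j=0$ when $\mathcal G$ is thick or $f_j\notin\mathcal G$. Then $g_0$ and $h$ depend only on the observations in $O$. The pair $(c_j,u_j)$ depends only on the observations outside $T_j$.

*Step 3: the remainders.* Condition on the observations outside $T_j$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives
$$\ln\mathbb Ee^{\lambda\nu_j(u_j)}\le C\lambda^2\tau^{6/64}e^{2b\lambda/\sqrt m}\qquad(\lambda>0).$$
Take $\lambda=(r/\kappa)\ln(1/\tau)$. If $m_0$ is large enough, the last exponential is at most $\tau^{-3/64}$, so the right side is bounded by a constant. Thus $\Pr(\nu_j(u_j)>\kappa)\le C\tau^r$. The union of these $J$ events is negligible.

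*Step 4: Gaussian approximation.* Given the observations in $O$, the vectors $\xi_j=\nu_j(h)$ are independent and centred, with bounded moments of every order and $\mathbb E|\xi_j|^2\le D-1$. The variables $\nu_j(g_0)$ are likewise independent and centred, with bounded moments. A centred average of $J$ independent variables with bounded moments is small. Therefore, outside a negligible event,
$$\frac1J\sum_j|\xi_j|^2\le D,\qquad\bar e\le3\kappa+\frac1J\sum_j\langle c_j,\xi_j\rangle.\tag{11}$$
The three errors $\kappa$ come from the overlaps, the remainders and $g_0$.

Let $\zeta$ be a centred Gaussian vector with the covariance of $h$ under $P$. We claim that, outside a negligible event,
$$\frac1J\sum_j\sup_{c\in\Lambda}\langle c,\xi_j\rangle\le\mathbb E_\zeta\sup_{c\in\Lambda}\langle c,\zeta\rangle+\kappa\tag{12}$$
simultaneously for all nonempty subsets $\Lambda$ of the ball $\{|c|\le b\}$.

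To see this, fix a finite $\kappa/(4\sqrt D)$-net of the ball. Every $\Lambda$ is within Hausdorff distance $\kappa/(4\sqrt D)$ of a subset of the net. By (11), replacing $\Lambda$ by that subset changes each side by at most $\kappa/4$. The number of subsets is bounded by a constant.

For each subset, the supremum is a $b$-Lipschitz function of $\xi_j$. The covariance of $\xi_j$ is $|T_j'|/m$ times that of $\zeta$. By (9) and (A4), the two expectations differ by at most $\kappa/4$ when $m_0$ is large and $\tau$ is small enough. The deviation of the average over $j$ from its conditional mean is small, so it may be bounded by $\kappa/4$. This proves (12).

*Step 5: most trained predictors are near-minimizers on the whole sample.* Put $G_j=S_{[n]}(f_j-f_{[n]})/\sqrt m$. By (8),
$$0\le G_j\le e_{T_j}+\sqrt m\,(Pf_j-\widehat R_n)+\frac{S_{T_j}(\widehat R_n-f_{[n]})}{\sqrt m}.$$
The second term is small by (A1). The average over $j$ of the third term is also small: condition on the unordered sample, and apply (A2) to $\bigcup_jT_j'$ and to each $T_j\setminus T_j'$. With (11), we get $J^{-1}\sum_jG_j\le b\sqrt D+5$ outside a negligible event.

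Let $H=4b^2D(b\sqrt D+5)/\kappa^2$ and $\mathcal J=\{j:G_j\le H\}$. The proportion of indices outside $\mathcal J$ is at most $\kappa^2/(4b^2D)<1$. By (11) and the Cauchy–Schwarz inequality, $J^{-1}\sum_{j\notin\mathcal J}2b|\xi_j|\le\kappa$. Applying (11) and (12) with $\Lambda=\{c_j:j\in\mathcal J\}$ gives
$$\bar e\le5\kappa+\mathbb E_\zeta\max_{j\in\mathcal J}\langle c_j,\zeta\rangle.\tag{13}$$

*Step 6: these predictors span fewer than $r$ dimensions.* For $j\in\mathcal J$, we have $f_j\in\mathcal M_{H\sqrt m}([n])$. Put $\delta=\kappa/(4b_r\sqrt{D+r})$. By Proposition 4.1, this set is $(r,\delta)$-thick with probability at most $C(H\sqrt\tau)^r$, which is negligible.

Otherwise, by Lemma 4.6, it lies within $b_r\delta$ of an affine subspace of dimension at most $r-1$. Apply Lemma 4.7 with $\tilde f_j=g_0+\langle c_j,h\rangle$. By (10),
$$\mathbb E_\zeta\max_{j\in\mathcal J}\langle c_j,\zeta\rangle\le t_{r-1}+\frac\kappa2+C\tau^{3/64}\le t_{r-1}+\kappa.$$
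Together with (13), this gives $\bar e\le t_{r-1}+6\kappa$ outside a negligible event. $\square$

### 4.4 Lower bounds

**Theorem 4.8 (Optimality).** *Let $r\ge1$ and $0<t<t_r$. There are positive constants $c$ and $m_0$, depending only on $r$ and $t$, such that the following statements hold for the 0–1 loss, every $m\ge m_0$, every symmetric procedure and every empirical risk minimizer.*

*(i) For every class of binary classifiers that shatters $r$ points, there is a distribution such that, whenever $p\le c$,*
$$\Pr\big(\widehat R_{CV}-\widetilde R_n\ge t/\sqrt m\big)\ge c\,p^{r/2}.$$

*(ii) If $t<t_r/\sqrt2$ and $V\ge2r$, there are a class of VC-dimension at most $V$ and a distribution such that, whenever $Vp\le c$,*
$$\Pr\big(\widehat R_{CV}-\widetilde R_n\ge t/\sqrt m\big)\ge c\,(Vp)^{r/2}.$$

**Proof.** In both examples every predictor has risk $1/2$. Fix $\kappa>0$, small in terms of $r$ and $t$. For $\mathcal B\subset\mathcal F$, put
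$$U_{\mathcal B}=\mathbb E_T\max_{f\in\mathcal B}\frac{S_Tf-m/2}{\sqrt m}.$$
If $f\in\mathcal M_\eta([n])$, then $S_Tf_{T^c}=S_{[n]}f_{T^c}-S_{T^c}f_{T^c}\ge S_Tf-\eta$. Hence
$$\mathcal B\subset\mathcal M_{r\kappa\sqrt m}([n])\quad\Longrightarrow\quad\sqrt m\,(\widehat R_{CV}-\widetilde R_n)\ge U_{\mathcal B}-r\kappa.\tag{14}$$
For fixed $\mathcal B$, changing one observation changes $U_{\mathcal B}$ by at most $p/\sqrt m$. The bounded differences inequality gives
$$\Pr(U_{\mathcal B}\le\mathbb EU_{\mathcal B}-\kappa)\le e^{-2\kappa^2/p}.\tag{15}$$

(i) Let $X$ be uniform on the $r$ shattered points, and let $Y$ be an independent uniform sign. Let $\mathcal B$ realize all $2^r$ labelings. For an index set $A$, let $D_A\in\mathbb Z^r$ list the sums of the labels at each point. This is a simple random walk with $|A|$ steps. By the central limit theorem,
$$\mathbb EU_{\mathcal B}=\frac{\mathbb E|D_{[m]}|_1}{2\sqrt m}\longrightarrow\frac r2\sqrt{\frac2{\pi r}}=t_r.$$
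The inclusion in (14) holds when $|D_{[n]}|_1\le r\kappa\sqrt m$. By the local limit theorem, this event has probability at least $c'(m/n)^{r/2}$. For small $p$, the bound in (15) is less than half of that, and (i) follows.

(ii) Put $d=\lfloor V/r\rfloor\ge2$ and $q=2^d$. Let $X=(a,\omega)$ be uniform on $[r]\times\{0,1\}^q$, and let $Y=0$. The predictors are $(a,\omega)\mapsto\omega_{k_a}$ for $(k_1,\dots,k_r)\in[q]^r$. There are at most $2^V$ of them, so the VC-dimension is at most $V$.

With probability at least $1/2$, each cell $a$ receives at least $n/(2r)$ observations. Condition on such cell counts, and consider a cell with $l$ observations. We have $l\ge d$ because $Vp\le c$. The total losses of the $q$ choices in this cell are independent $\mathrm{Bin}(l,1/2)$ variables. Let $F$ be their distribution function. Let $\mu_1$ and $\mu_2$ be the minima over the first and last $q/2$ choices.

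Let $k$ be the largest integer with $F(k)\le1/q$. By (A2), $0<\lceil l/2\rceil-k\le3\sqrt{ld}$. Since $F$ is log-concave and $F(\lceil l/2\rceil)\ge1/2$,
$$F(k-j)\le q^{-1}\exp\big(-j\sqrt{d/l}/9\big)\qquad(j\ge0).$$
With $j=\lceil9\sqrt{l/d}\rceil$, we obtain
$$\Pr(k-j<\mu_1\le k+1)\ge1-e^{-1/2}-\frac1{2e}>\frac15.$$
Cut this interval into at most $C/\sqrt{Vp}$ pieces of length $\kappa\sqrt m$. By the Cauchy–Schwarz inequality, the i.i.d. variables $\mu_1$ and $\mu_2$ fall in the same piece with probability at least $c'\sqrt{Vp}$.

The cells are conditionally independent. So, with probability at least $c''(Vp)^{r/2}$, the inclusion in (14) holds for some product family $\mathcal B$ with two distinct choices in each cell. For every such fixed family, the central limit theorem gives $\mathbb EU_{\mathcal B}\to t_r/\sqrt2$, and this expectation depends only on $m$ and $r$. There are at most $4^V$ families. By (15), the probability that one of them has $U_{\mathcal B}\le\mathbb EU_{\mathcal B}-\kappa$ is at most $4^Ve^{-2\kappa^2/p}$. This is less than $c''(Vp)^{r/2}/2$ when $Vp$ is small enough. $\square$

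### 4.5 $k$-fold cross-validation and small test samples

Taking $p=1/k$ in Theorems 4.5 and 4.8(i) gives the order of the worst-case tail.

**Corollary 4.9 ($k$-fold).** *Suppose that $2\pi t^2$ is not an integer, and let $r=\lceil2\pi t^2\rceil$. Consider the 0–1 loss and any class of binary classifiers of VC-dimension $V\ge r$, under $\mathcal H$. If $k$ and $n/k$ exceed constants depending only on $t$, then*
$$c(t)\,k^{-r/2}\le\sup_P\,\Pr\Big(|\widehat R_{CV}-\widetilde R_n|\ge t\sqrt{k/n}\Big)\le C(t)\,V^{r/2}k^{-r/2}.$$

Taking $t=t_r$ in Theorem 4.5 gives a bound at a fixed precision.

**Corollary 4.10 (Small test samples).** *Suppose that $\mathcal H$ holds. Let $r\ge1$ and $\varepsilon>0$. If $m\ge\max\{m_0(r),\,r/(2\pi\varepsilon^2)\}$, then*
$$\Pr(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon)\le C(r)\,(Vm/n)^{r/2}.$$

For fixed $m$ and $\varepsilon$, inequality (1) gives only the order $\sqrt{V\ln n/n}$.

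### 4.6 Discussion

**Crossing versus non-crossing.** In the example of Theorem 4.8(i), a single hold-out sample errs by $t/\sqrt m$ with a probability that tends to a positive limit as $m\to\infty$, whatever $p$ is. Crossing reduces this to a power of $p$. The power is the same for all symmetric procedures. Averaging over all $\binom nm$ test samples thus gives the same worst-case exponent as averaging over $n/m$ disjoint folds.

**Transitions.** A near-tie in $r$ directions has probability $O((Vp)^{r/2})$. During such a tie, removing a test sample favours the predictor that does worst on that sample. The resulting error can be as large as $t_r/\sqrt m$, and by Lemma 4.7 it is asymptotically no larger. A larger error needs one more direction. The exponent therefore jumps by $1/2$ at $t_1\approx0.399$, $t_2\approx0.564$, $t_3\approx0.691$, and so on.

**Confidence intervals.** Fix $a>1/2$ with $2a$ not an integer, and a class of binary classifiers of finite VC-dimension at least $\lfloor2a\rfloor$. Let $m\to\infty$ and $p\to0$. By Theorems 4.5 and 4.8(i), the smallest deterministic half-width around $\widehat R_{CV}$ that covers $\widetilde R_n$ with probability $1-p^a$ for every distribution is
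$$(1+o(1))\sqrt{\frac{\lfloor2a\rfloor}{2\pi m}}.$$
The half-width obtained from (1) is larger by a factor of order at least $\sqrt{\ln(1/p)}$.

**Limits of the results.** Some condition $m\ge m_0(t)$ is necessary. For leave-one-out cross-validation of the majority rule with fair labels and even $n$, an exact tie has probability of order $n^{-1/2}$ and produces an error of $1/2$. Formula (2) with $t=1/2$ would give order $n^{-1}$.

The base $Vp$ in (2) cannot be replaced by $V^ap$ with $a<1$, for any $t$. To see this, apply Theorem 4.8(ii) with $r$ large, $Vp$ fixed and $V\to\infty$. However, the powers of $V$ in our upper and lower bounds match only for $t<t_1/\sqrt2$.

We do not determine the exponent at the transition points themselves. Our constants are not explicit, so the earlier exponential bounds remain useful when $t$ grows with $n$.

## 5 Appendices

### 5.1 Classical results

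Facts (A1) and (A2) can be found in Boucheron, Lugosi and Massart (2013).

**(A1) VC bound.** For fixed points $z_i$, real weights $a_i$, independent uniform signs $\epsilon_i$ and $q\ge1$,
$$\Big\|\sup_{f\in\mathcal F}\Big|\sum_i\epsilon_ia_if(z_i)\Big|\Big\|_q\le C_q\sqrt V\,|a|.$$
For indicators, this is Dudley's entropy bound with Haussler's covering estimate for the measure with weights $a_i^2/|a|^2$, together with the Kahane–Khintchine inequality. The general case follows from $f=\int_0^1\mathbf 1_{\{f>s\}}\,ds$. By symmetrization, $\|\Delta_A\|_q\le C_q\sqrt{V/|A|}$.

**(A2) Hoeffding and McDiarmid.** A sum of $k$ independent $[0,1]$-valued variables deviates from its mean by $u$ in a given direction with probability at most $e^{-2u^2/k}$. The same holds for sampling without replacement (Hoeffding, 1963). In both cases the centred sum has $L^q$ norm at most $C_q\sqrt k$. For a function of independent variables with bounded differences $c_i$, the bound is $\exp(-2u^2/\sum_ic_i^2)$.

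**(A3) Vitale (1996).** For a compact set $K\subset\mathbb R^N$,
$$\mathbb E\exp\sup_{v\in K}\big(\langle\gamma,v\rangle-|v|^2/2\big)\le\exp\mathbb E\sup_{v\in K}\langle\gamma,v\rangle.$$
Let $\varphi_\rho$ be the density of $\mathcal N(0,\rho^2\mathrm{Id})$, and put $Q(a)=\sup_{v\in K}\varphi_\rho(a-v)$. After rescaling, the inequality reads $\int Q\le e^{w/\rho}$.

**(A4) Uniform central limit theorem.** Fix $d$. Take a sum of at most $k$ independent centred vectors in $[-2,2]^d$, divided by $\sqrt k$. Its Wasserstein-1 distance to the centred Gaussian vector with the same covariance tends to $0$ as $k\to\infty$, uniformly over the laws of the summands. This follows from Lindeberg's theorem and the compactness of the set of possible covariances.

### 5.2 Proofs

**Proof of Lemma 4.3.** For each $d$-dimensional face, let $\Omega$ be the set of $a\in\mathbb R^N$ such that all minimizers of $\Psi(y)-\langle a,y\rangle$ over the whole cube lie in the relative interior of that face. These Borel sets are disjoint for distinct faces.

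Fix a face $(I,x)$ and $u\in\Gamma(I,x)$. Let $y$ minimize $\Psi(y)-\langle u,y_I\rangle$ over the face. As $y$ is in the relative interior, $u$ is a subgradient at $y$ of the restriction of $\Psi$ to the affine hull of the face. It extends to a subgradient $v$ of $\Psi$ with $v_I=u$. We have $v\in K$, because $\Psi(y+z)-\Psi(y)\le\sup_{v'\in K}\langle v',z\rangle$ for all $z$.

Suppose that $a_I=u$ and $x_j(a_j-v_j)>0$ for all $j\notin I$. For $y'$ in the cube,
$$\Psi(y')-\Psi(y)-\langle a,y'-y\rangle\ge\sum_{j\notin I}x_j(a_j-v_j)(1-x_jy_j').$$
The right side is positive off the face. So all minimizers lie on the face, and hence in its relative interior. Thus $a\in\Omega$.

The integral of $\varphi_\rho(a-v)$ over these values of $(a_j)_{j\notin I}$ is $(\sqrt{2\pi}\rho)^{-d}2^{d-N}$. By Fubini's theorem,
$$\int_\Omega Q\ge(\sqrt{2\pi}\rho)^{-d}\,2^{d-N}\operatorname{vol}\Gamma(I,x).$$
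Sum over the faces, each of which has $2^d$ vertices, and apply (A3) with $\rho=w$. If $w=0$, let $\rho\downarrow0$. $\square$

**Proof of Lemma 4.4.** For $v$ satisfying (3) at $x$, put
$$\Omega(x,v)=\{a:\ x_j(a_j-v_j)>\eta\text{ for all }j\}.$$
If $\Omega(x,v)$ meets $\Omega(x',v')$ with $x\ne x'$, then $\langle v'-v,x-x'\rangle>4\eta$. But (3), applied at $x$ and at $x'$, bounds this quantity by $2\eta$. So the sets attached to distinct vertices are disjoint.

Fix a rich vertex $x$. For each of its $M$ vectors, put $p_v=\varphi_\rho(\cdot-v)\mathbf 1_{\Omega(x,v)}$. These functions have a common integral
$$\mu=\Pr(\gamma_1>\eta/\rho)^N\ge2^{-N}(1-\eta/\rho)^N\ge2^{-N-1}.$$
The standard Gaussian hazard rate exceeds $1/2$ on $[0,\infty)$, so
$$\int_{\Omega(x,v')}p_v\le\mu\exp\Big(-\frac1{2\rho}\sum_j\big(x_j(v_j'-v_j)\big)_+\Big).$$
For one of the two orders of $v$ and $v'$, the sum is at least $|v-v'|_1/2$. Hence $\int\min(p_v,p_{v'})\le\mu/M$.

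Pointwise, $\max_vp_v\ge\sum_vp_v-\sum_{\{v,v'\}}\min(p_v,p_{v'})$. The integral of $Q$ over $\bigcup_v\Omega(x,v)$ is therefore at least $M\mu/2\ge M2^{-N-2}$. Sum over the rich vertices and use $\int Q\le e$. $\square$

**Proof of Lemma 4.6.** Consider triangular matrices of order at most $d$, with entries in $[-1,1]$ and diagonal entries at least $1/2$. Let $\beta_d$ bound the operator norms of their inverses.

Choose any $g_0\in\mathcal G$. Given $g_0,\dots,g_{a-1}$, let $\ell_a$ be the supremum over $\mathcal G$ of the distance in $L_0^2$ to their affine hull. Stop if $\ell_a\le\beta_d\delta$. Otherwise choose $g_a\in\mathcal G$ at distance at least $\ell_a/2$.

Let $(e_a)$ be the Gram–Schmidt basis of $(g_a-g_0)$. Every $f\in\mathcal G$ satisfies $|\langle f-g_0,e_a\rangle|\le\ell_a$. So the matrix $R_{ab}=\langle g_b-g_0,e_a\rangle/\ell_a$ is of the kind above. If $g_d$ were chosen, we would have
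$$\sigma\Big(\sum_bc_b(g_b-g_0)\Big)=|\operatorname{diag}(\ell)Rc|\ge\delta|c|\qquad\text{for all }c,$$
contrary to the hypothesis. The construction thus stops with $s<d$.

The coefficients $c$ of the orthogonal projection of $f-g_0$ satisfy $Rc\in[-1,1]^s$. Hence $|c|\le\beta_d\sqrt d$. The remainder has $\sigma(u)\le\beta_d\delta$ and $\sup|u|\le1+d\beta_d$. Take $b_d=1+d\beta_d$. $\square$

**Proof of Lemma 4.7.** Let $\Pi$ be the orthogonal projection on the direction of the first affine subspace. Let $(e_a)$ be an orthonormal basis of that direction, represented by centred functions. Put $\gamma_a=\mathbb G(e_a)$. For every $[0,1]$-valued $f$,
$$\mathbb G(\Pi f)=P\Big[\big(f-\tfrac12\big)\sum_a\gamma_ae_a\Big]\le\frac12P\Big|\sum_a\gamma_ae_a\Big|.$$
The expectation of the right side is $(2\pi)^{-1/2}P\big(\sum_ae_a^2\big)^{1/2}$, which is at most $t_k$ by Jensen's inequality.

Fix an index $j_0$. The vectors $(\tilde f_j-\tilde f_{j_0})-\Pi(f_j-f_{j_0})$ have norm at most $2(\alpha+\alpha')$ and lie in a linear space of dimension at most $D+k$. The expected maximum of $\mathbb G$ over them is at most $2(\alpha+\alpha')\sqrt{D+k}$. Translation does not change an expected maximum, so adding the two bounds proves the lemma. $\square$
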